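# Calls in Progress as Storage: A Two-Thirds Law for the LP Bound in Large Call Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassamboo, Harrison and Zeevi (2006) showed that a linear program (LP) gives the leading term of the optimal cost of a multiclass, multipool call center when service and abandonment are accelerated by $\kappa$ and arrivals by a superlinear factor $f(\kappa)$. We determine how far their bound can be beaten at order $\kappa^{-2/3}$. We assume that the arrival rates follow a bounded diffusion with a continuous occupation density, and that $f(\kappa)$ exceeds $\kappa^{5/3}$ by a power of $\kappa$. For every network, the optimal cost divided by $f(\kappa)$ then equals the LP value minus $(\Theta_*+o(1))\kappa^{-2/3}$, where $\Theta_*\ge0$ is an explicit surface integral. The lower bound covers clairvoyant controls. It is attained by a preemptive, nonanticipating policy that does not observe the arrival rates. The constant vanishes unless the network contains a particular kind of cycle, and it is positive in simple examples where long and short calls share fast and slow agents. In those examples the calls in progress form a lossless store of work. Any control that makes the headcount asymptotically a function of the current arrival rate forfeits the whole gain.

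*Subject classifications:* call centers; queueing; dynamic routing; staffing; doubly stochastic arrivals; performance bounds; second-order asymptotics.

## 1. Introduction

This paper asks how far the cost of a large call center can be pushed below the value predicted by linear programming. The setting is that of Bassamboo, Harrison and Zeevi (2006), hereafter BHZ. Impatient callers of $m$ classes are served by $r$ agent pools, and the vector $\Lambda$ of arrival rates is a stochastic process. A manager chooses staffing levels and then routes calls, paying for agents and for abandonments.

BHZ accelerate service and abandonment by $\kappa$ and arrivals by $f(\kappa)\gg\kappa$. They prove that the least expected cost is $(\varphi_*+o(1))f(\kappa)$, where $\varphi_*$ comes from solving a static LP at each instant and optimizing the staffing. The system settles within a few service times, so under their policy its state can be read off the current arrival rate. They close by suggesting that a finer notion of optimality may require feedback.

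We show that it can also require a memory much longer than a service time. Different solutions of the LP can hold different amounts of unfinished work at the same cost. A caller who is with an agent does not abandon, so the manager can store work without loss by moving among these solutions. The store is filled during short overloads and emptied during short underloads.

Our contributions are as follows. Items (1)–(3) assume diffusion arrival rates and a growth condition on $f$ (Assumptions 1 and 2), but no condition on the network.

(1) We prove a *second-order lower bound* for each staffing vector, valid even for clairvoyant controls (Theorem 1). It lies below the LP value by an explicit multiple of $\kappa^{-2/3}$.

(2) We construct a preemptive, nonanticipating, integer-valued policy that *attains the bound* without observing $\Lambda$ or using its distribution (Theorem 2). This determines the jointly optimal staffing and routing cost to within $o(\kappa^{-2/3})$ (Theorem 3).

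(3) We show that controls which *equilibrate instantly* gain nothing at this order. The policy that BHZ propose for observable $\Lambda$ is one of them (Theorem 4).

(4) We identify a cycle structure that is necessary for a gain (Proposition 1), and give examples in which the gain is positive (§5).

**Related Work.** The staffing LP is due to Harrison and Zeevi (2005). BHZ and Bassamboo et al. (2005) justify it to first order. Bassamboo et al. (2010) and Koçağa et al. (2015) obtain finer results for one class and one pool, with an arrival rate that is random but constant in time. Massey and Whitt (1998) expand uncontrolled chains with smooth rates in integer powers of the acceleration parameter. Hong et al. (2023) use a diffusion model of the arrival rate for staffing. We know of no published second-order term for the controlled network with diffusion rates.

The closest mechanism is the null controllability of Atar et al. (2006) and Atar and Shaikhet (2009). They show that reallocation along cycles of activities can keep the queues of a critically loaded network essentially empty when arrival rates are constant. The idea that cycles absorb fluctuations is theirs. In their regime the fluctuations are vanishingly small compared with the number of agents. Here demand fills and empties the store repeatedly, and its finite size determines both the exponent and the constant.

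Atar et al. (2022) study a different consequence of multiple LP solutions in conventional heavy traffic. Our priority rules are preemptive versions of the leaf-first rule of Stolyar and Yudovina (2012). Window estimates and truncated allocations are taken from BHZ.

Section 2 describes the model and §3 the regime. Section 4 states the results, §5 gives examples, and §6 discusses limitations. Appendix A proves the main results and Appendix B the lemmas.

## 2. Problem Formulation

There are $n$ activities. In activity $j$, an agent of pool $k(j)$ serves a caller of class $i(j)$ at rate $\mu_j>0$. Column $j$ of each of the matrices $R$, $B$ and $A$ has one nonzero entry: $R_{i(j)j}=\mu_j$, $B_{i(j)j}=1$ and $A_{k(j)j}=1$. A waiting class $i$ caller abandons at rate $\gamma_i>0$, at a penalty $p_i>0$. An agent of pool $k$ costs $c_k>0$ for the horizon $[0,T]$.

In the $\kappa$th system, $\mu$, $\gamma$ and $c$ are multiplied by $\kappa$, and $\Lambda$ is multiplied by $f=f(\kappa)$. Put $N=f/\kappa$ and write the staffing vector as $Nb$, with $b\in\mathbb R^r_+$.

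**Controls and Cost.** Let $\Pi_i^{(1)},\Pi_i^{(2)},\Pi_i^{(3)}$ be independent unit-rate Poisson processes, independent of $\Lambda$. Cumulative arrivals are $F_i(t)=\Pi_i^{(1)}(f\int_0^t\Lambda_i)$. A control is an $\mathbb R_+^n$-valued càdlàg process $X$, where $X_j$ is the number of agents engaged in activity $j$. It is *admissible* for $b$ if $AX\le Nb$ and there are headcount and queue processes $Z$ and $Q=Z-BX\ge0$ with
$$Z_i(t)=F_i(t)-\Pi_i^{(2)}\Big(\kappa\int_0^t(RX)_i\Big)-\Pi_i^{(3)}\Big(\kappa\gamma_i\int_0^tQ_i\Big).$$
As in BHZ, this allows preemption, fractional allocations and clairvoyance. The expected cost divided by $f$ is
$$J^\kappa(X,b)=c\cdot b+\frac1f\,\mathbb E\sum_ip_i\Pi_i^{(3)}\Big(\kappa\gamma_i\int_0^TQ_i\Big).$$

**The LP.** Let $x=X/N$, $q=Q/N$, $z=Z/N$ and $y=(x,q)$. Define the headcount, departure rate and cost rate of $y$ by
$$Hy=Bx+q,\qquad (Dy)_i=(Rx)_i+\gamma_iq_i,\qquad \ell(y)=\sum_ip_i\gamma_iq_i .$$
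With $\mathcal Y(b)=\{y\ge0:Ax\le b\}$, the LP of BHZ is
$$\pi(\lambda,b)=\min\{\ell(y):y\in\mathcal Y(b),\ Dy=\lambda\}.\tag{1}$$
Its solution set $\Phi(\lambda,b)$ is a nonempty polytope for $\lambda\ge0$. The LP cost of staffing $b$ is
$$\varphi(b)=c\cdot b+\mathbb E\int_0^T\pi(\Lambda(t),b)\,dt,\qquad \varphi_*=\min_{b\ge0}\varphi(b).$$

We use two standard facts. By duality,
$$\pi(\lambda,b)=\max_{(u,v)\in\mathcal V}(u\cdot\lambda-v\cdot b),\tag{2}$$
where $\mathcal V$ is the set of vertices of $\{u\le p,\ v\ge0,\ \mu_ju_{i(j)}\le v_{k(j)}\text{ for all }j\}$. We call the functions $\lambda\mapsto u\cdot\lambda-v\cdot b$ the *pieces* of $\pi$, and use (2) to extend $\pi$ to all $\lambda\in\mathbb R^m$. By the error bound of Hoffman (1952), there is a constant $C$ such that, for all $\lambda,b,y\ge0$,
$$\operatorname{dist}(y,\Phi(\lambda,b))\le C\big(|Dy-\lambda|+|(Ax-b)^+|+(\ell(y)-\pi(\lambda,b))^+\big).\tag{3}$$
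In particular, $\Phi$ is Lipschitz in the Hausdorff metric.

## 3. The Parameter Regime and the Storage Constant

**Assumption 1.** The process $\Lambda$ stays in a compact set $\mathcal K\subset(0,\infty)^m$ and satisfies
$$d\Lambda(t)=\beta(t)\,dt+\sigma(\Lambda(t))\,dW(t),$$
where $W$ is a multidimensional Brownian motion, $\beta$ is bounded and progressively measurable, and $\sigma$ is bounded and Lipschitz. The occupation measure $\mathbb E\int_0^T\mathbf 1\{\Lambda(t)\in\cdot\}\,dt$ has a continuous density $g$ on $\mathbb R^m$.

**Assumption 2.** For some $\epsilon>0$, $f(\kappa)\ge\kappa^{5/3+2\epsilon}$ for all large $\kappa$.

We take $\epsilon\le1/20$ without loss of generality. Assumption 2 includes $f(\kappa)=\kappa^2$, the scaling in the numerical study of BHZ.

**Walls and Storage.** Let $\mathcal P(b)$ be the finite set of hyperplanes on which two pieces of $\pi(\cdot,b)$ with different gradients agree. We call them *walls*. Their unit normals can be taken from a finite set that does not depend on $b$, with one normal for each direction.

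For a wall $P$ with normal $\nu$, let $\xi_P(\lambda)$ be the signed distance from $P$. Let $\Delta_P(\lambda)\ge0$ be the jump of $\partial\pi/\partial\nu$ across $P$, defined at the points of $P$ that lie on no other wall. Put
$$S_\nu(\lambda,b)=\max_{y\in\Phi(\lambda,b)}\nu\cdot Hy-\min_{y\in\Phi(\lambda,b)}\nu\cdot Hy,\qquad \sigma_\nu(\lambda)=|\sigma(\lambda)^{\mathsf T}\nu| .$$
Thus $S_\nu$ is the amount of work, measured across the wall, that can be stored without leaving the optimal set. By (3) it is Lipschitz. The *storage constant* is
$$\Theta(b)=C_*\sum_{P\in\mathcal P(b)}\int_P\Delta_P\,\big(S_\nu\,\sigma_\nu^2\big)^{2/3}\,g\;d\mathrm{vol}_P,\qquad C_*=\frac{3\cdot6^{1/3}\,\Gamma(5/6)}{4\,\Gamma(1/6)}\approx0.276,\tag{4}$$
where $\mathrm{vol}_P$ is surface measure and $\Gamma$ is the gamma function.

Regard the activities as the edges of a bipartite graph on classes and pools.

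**Proposition 1.** *If $\Theta(b)>0$, then the graph has a cycle $j_1,\dots,j_{2L}$ on which the mean service times $1/\mu_j$ of the odd-numbered and even-numbered edges have equal products and unequal sums.*

The product condition holds on every cycle when mean service time is call length divided by agent speed. The sum condition fails when service rates depend only on the class or only on the pool.

**Qualitative Insights.** The following heuristic explains the exponent. During an excursion of length $t$ away from a wall, demand deviates by about $t^{1/2}$, so about $t^{3/2}$ units of excess work accumulate. In these units the store holds $S_\nu/\kappa$. It therefore absorbs excursions up to a length of order $\kappa^{-2/3}$, which is $\kappa^{1/3}$ service times. Such excursions have height $\kappa^{-1/3}$ and occupy a fraction $\kappa^{-1/3}$ of the horizon, so the saving is of order $\kappa^{-2/3}$.

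## 4. Main Results

### 4.1. A Second-Order Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2,*
$$J^\kappa(X,b)\ge\varphi(b)-\big(\Theta(b)+o(1)\big)\kappa^{-2/3},$$
*uniformly over all $b\ge0$ and all controls $X$ admissible for $b$.*

### 4.2. A Policy That Attains the Bound When Λ Is Not Observable

Fix $b$ and drop it from the notation. Away from the walls we use static priorities. Let $\mu_0$ and $\bar\mu$ be the smallest and largest of all the rates $\mu_j,\gamma_i$.

**Proposition 2.** *There is a finite set of hyperplanes $\mathcal P^+\supseteq\mathcal P(b)$ with the following property. For each cell $\mathcal C$ into which $\mathcal P^+$ divides $(0,\infty)^m$, there are a Lipschitz map $Y:\mathbb R^m_+\to\mathcal Y(b)$ with $HY(z)=z$, an affine bijection $\zeta$ of $\mathbb R^m$, and an ordering of the classes, such that:*

*(a) $Y(\zeta(\lambda))\in\Phi(\lambda)$ for all $\lambda\in\mathcal C$;*

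*(b) $(DY(z))_i$ depends only on $z_1,\dots,z_i$, and its difference quotients in $z_i$ lie in $[\mu_0,\bar\mu]$.*

We treat the added hyperplanes as walls with $\Delta_P=0$. Set
$$\delta=\kappa^{-5/6},\qquad h=\kappa^{-2/3+\epsilon},\qquad \rho=\sqrt h\,\log^2\kappa .$$
Draw $t_*$ uniformly from $[\delta,\delta+h)$, independently of everything else. The *blocks* are the intervals $[t_*+lh,\,t_*+(l+1)h)$, $l=0,1,\dots$, that lie in $[0,T]$. No calls are served before time $\delta$. The rest of the horizon consists of the blocks and two leftover intervals.

At the start of each of these intervals, and every $\delta$ time units within it, compute
$$\hat\Lambda(t)=\frac{F(t)-F(t-\delta)}{f\delta}$$
and hold this value until the next review. Let $\hat\lambda$ be its value at the start $t_0$ of the interval. There are three cases.

*Priority blocks.* Suppose $\hat\lambda$ lies in a cell and is farther than $\rho$ from every wall. Use $y=Y(z)$ for that cell throughout the block.

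*Storage blocks.* Suppose $\hat\lambda$ is within $\rho$ of a wall $P$ and farther than $\rho\log^2\kappa$ from all others. Suppose also that its projection $\lambda_0$ on $P$ satisfies $S:=S_\nu(\lambda_0)\ge1/\log\kappa$. Let $y^0$ minimize and $y^1$ maximize $\nu\cdot Hy$ over $\Phi(\lambda_0)$. Let $w$ be the two-sided reflection in $[0,S/\kappa]$ of $\int_{t_0}^t\xi_P(\hat\Lambda)$, started at $0$. Put $\alpha=\kappa w/S$, the fraction of the store in use.

*Other blocks and leftover intervals.* Take $\lambda_0=\hat\lambda$, any $y^0=y^1\in\Phi(\lambda_0)$, and $\alpha=0$.

In the last two cases, the planned departure rate is
$$d(t)=\hat\Lambda(t)-\kappa^{-1}\alpha'(t)H(y^1-y^0).\tag{5}$$
Let $\tilde y^0(t)$ and $\tilde y^1(t)$ be the points of $\Phi(d(t))$ nearest to $y^0$ and $y^1$. The target $y^\circ=(x^\circ,q^\circ)$ and the allocation $x$ are
$$y^\circ=(1-\alpha)\tilde y^0+\alpha\tilde y^1,\qquad x_j=x_j^\circ\min\{1,\ z_{i(j)}/(Bx^\circ)_{i(j)}\},\tag{6}$$
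with $x_j=0$ when $x_j^\circ=0$. Any negative component of an argument of $\Phi$ is replaced by zero.

In all cases the control $X^\kappa$ is the right-continuous version of $\lfloor Nx\rfloor$. It is integer valued and nonanticipating, and it needs only $\lfloor Nb\rfloor$ agents.

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $b\ge0$,*
$$J^\kappa(X^\kappa,b)=\varphi(b)-\big(\Theta(b)+o(1)\big)\kappa^{-2/3}.$$

### 4.3. Joint Staffing and Routing

**Theorem 3.** *Under Assumptions 1 and 2, $\Theta$ is continuous and*
$$\inf_{b,X}J^\kappa(X,b)=\varphi_*-\big(\Theta_*+o(1)\big)\kappa^{-2/3},\qquad \Theta_*=\max\{\Theta(b):\varphi(b)=\varphi_*\}.$$

Thus clairvoyance has no value even at order $\kappa^{-2/3}$, and ties in the staffing LP should be broken in favor of storage.

### 4.4. The Cost of Instant Equilibration

**Definition 1.** A sequence of controls *equilibrates instantly* if there are a continuous map $\zeta:\mathcal K\to\mathbb R^m$ and constants $\eta_\kappa\to0$ such that
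$$\mathbb P\Big(\sup_{\kappa^{-2/3}\le t\le T}|z(t)-\zeta(\Lambda(t))|>\eta_\kappa\Big)=o(\kappa^{-2/3}).$$

**Theorem 4.** *Under Assumptions 1 and 2, any sequence of admissible controls that equilibrates instantly has $J^\kappa\ge\varphi_*-o(\kappa^{-2/3})$, whatever the staffing. This applies to the controls in Theorem 2 of BHZ, which are minimal truncations of a Lipschitz selection from $\Phi(\Lambda(t),b)$.*

## 5. Examples

Let each $\Lambda_i$ be a logistic function, with range $(\lambda_-,\lambda_+)$ and $\lambda_->0$, of its own independent stationary Ornstein–Uhlenbeck process. Assumption 1 then holds. On the open box $(\lambda_-,\lambda_+)^m$, the density $g$ is positive and $\sigma$ is nonsingular.

**Example 1.** Two classes have mean call lengths $\tau_1\ne\tau_2$ and penalties $p_i=\tau_i$. Two fully flexible pools have speeds $s_1\ne s_2$, so pool $k$ serves class $i$ at rate $s_k/\tau_i$. With capacities $K_k=s_kb_k$,
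$$\pi(\lambda,b)=(\tau\cdot\lambda-K_1-K_2)^+ .$$

On the wall $\tau\cdot\lambda=K_1+K_2$, the optimal work flows $s_kx_{ik}$ are the nonnegative $2\times2$ tables with row sums $\tau_i\lambda_i$ and column sums $K_k$. The work in progress is $\tau\cdot z=\sum_{i,k}(s_kx_{ik})\tau_i/s_k$. Varying the one free entry of the table gives
$$|\tau|\,S_\nu=|\tau_1-\tau_2|\,\Big|\frac1{s_1}-\frac1{s_2}\Big|\,\min\{\tau_1\lambda_1,\tau_2\lambda_2,K_1,K_2\}.\tag{7}$$
The store is full when as many long calls as possible are with slow agents.

Suppose $c_k=c_0s_k$ with $0<c_0<T$. The staffing LP fixes $K_1+K_2$ strictly inside the range of $\tau\cdot\Lambda$, and it is indifferent to the split. By (7), a workforce of a single speed has $\Theta=0$, while equal capacities give $\Theta_*>0$.

**Example 2.** A gain does not depend on a tie in wages. Add classes 3 and 4, with lengths and penalties equal to 1, served only by pools 1 and 2 respectively. Then
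$$\pi=\max\{0,\ \lambda_3-K_1,\ \lambda_4-K_2,\ \tau\cdot\lambda-K_1-K_2\}.$$
We claim that if $c_1/s_1+c_2/s_2<T$, every minimizer of $\varphi$ has $\Theta>0$.

Let $U$ be the part of the open box where $\lambda_3<K_1$ and $\lambda_4<K_2$. If $\pi>0$ almost everywhere on the box, then raising both capacities lowers $\varphi$. So at a minimizer, $U$ contains points with $\tau\cdot\lambda<K_1+K_2$.

If that inequality held on all of $U$, we would have
$$(\tau_1+\tau_2)\lambda_+\le(K_1-\lambda_+)^++(K_2-\lambda_+)^+ .$$
Some pool would then have $K_k>\lambda_+$, and no term containing that $K_k$ would attain the maximum in the open box. Its marginal value would be zero, contradicting $c_k>0$. Hence the wall meets $U$. There (7) holds with $K_1-\lambda_3$ and $K_2-\lambda_4$ in place of $K_1$ and $K_2$, so $\Theta>0$.

## 6. Concluding Remarks

The policy of §4.2 interrupts services, as do the policies in Theorems 2 and 3 of BHZ. Theorem 1 covers nonpreemptive controls, but we have not proved that one of them attains it.

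The product condition in Proposition 1 fails for generic service rates, although it is automatic in the model of lengths and speeds. When $\Theta_*=0$, Theorem 3 says that the LP value is accurate to $o(\kappa^{-2/3})$. It does not identify the next term.

We expect Poisson noise to compete with the storage gain when $f(\kappa)$ is close to $\kappa^{5/3}$, and we make no claim in that range. Unbounded arrival rates are also not covered.

## Appendix A. Proofs of the Main Results

Throughout, $\kappa$ is large and $C$ denotes a constant that depends only on the model data. It may also depend on $b$ and the selection rule when a particular policy is analyzed. The symbol $\lesssim$ hides a constant times a power of $\log\kappa$. A quantity is *negligible* if its mean is $o(\kappa^{-2/3})$.

Put $\omega=\kappa^{-1/3-\epsilon}\log\kappa$ and $\eta=\kappa^{-1/12}$. Assumption 2 and $\epsilon\le1/20$ give
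$$\begin{gathered}
(\sqrt\delta+N^{-1/2})\log\kappa+\rho^2\log^2\kappa\le C\omega=o(\rho),\qquad h\omega\lesssim1/\kappa,\\
h\sqrt\delta\log\kappa+\delta\rho\le1/\kappa\le h\rho\le\kappa^{-9/10},\qquad h\rho/\delta+\kappa\sqrt{h/f}\log\kappa\le\eta .
\end{gathered}\tag{8}$$
Define the excess cost on an interval $I$ and the cumulative noise by
$$\mathcal E(I)=\int_I[\ell(y)-\pi(\Lambda)]\,dt,\qquad M(t)=\frac{z(t)}\kappa-\int_0^t(\Lambda-Dy)\,ds .$$

**Lemma 1.** *There are events $\Omega_\kappa$ with $\mathbb P(\Omega_\kappa^c)=O(\kappa^{-2})$ on which the following holds for every $b$ and every admissible control. We have $|y(t)|\le C$, and whenever $v\ge\max(|t-s|,1/\kappa)$,*
$$|\Lambda(t)-\Lambda(s)|\le\sqrt v\log\kappa,$$
$$|M(t)-M(s)|+\Big|\frac{F(t)-F(s)}f-\int_s^t\Lambda\Big|\le C\sqrt{v/f}\,\log\kappa .$$
*Moreover, $J^\kappa(X,b)=\varphi(b)+\mathbb E[\mathcal E([0,T]);\Omega_\kappa]+o(\kappa^{-2/3})$, uniformly in $b$ and $X$.*

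On $\Omega_\kappa$, every piece $a$ of $\pi$ and every interval $I$ therefore satisfy
$$\ell(y)\ge\pi(Dy)\ge a(Dy),\qquad \int_Ia(Dy)=\int_Ia(\Lambda)+O\big(1/\kappa+\sqrt{|I|/f}\log\kappa\big).\tag{9}$$

The starting times of the blocks have intensity $1/h$ on $[\delta,T-h]$. Let $n_0$ be the number of blocks at whose start $\Lambda$ is within $2\rho$ of a wall. Since $g$ is bounded with compact support,
$$\mathbb En_0\le C\rho/h\lesssim\kappa^{1/3-\epsilon/2}.$$
By Assumption 2 and Jensen's inequality,
$$\text{any quantity }\lesssim (n_0+2)/\kappa+\sqrt{(n_0+2)/f}\ \text{ is negligible.}\tag{10}$$
By Cauchy–Schwarz, this covers the sum of the errors in (9) over $n_0+1$ disjoint intervals.

Both bounds reduce to a dam of capacity $s$ with net inflow $\xi$. Define its least overflow and its gain by
$$L_s(\xi;I)=\inf_w\int_I(\xi-w')^+,\qquad G_s(\xi;I)=\int_I\xi^+-L_s(\xi;I),$$
where $w:I\to[0,s]$ ranges over absolutely continuous functions. Clearly $0\le G_s\le\int_I\xi^+$, the gain is nondecreasing in $s$, and both functionals are Lipschitz in $\xi\in L^1(I)$.

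**Lemma 2.** *If $w$ is the two-sided reflection of $\int\xi$ in $[0,s]$, then $\int_I(\xi-w')^+\le L_s(\xi;I)+s$. Consequently, $0\le G_s(\xi;I)-\int_I(w')^+\le s$.*

**Lemma 3.** *Let $P$ be a hyperplane with unit normal $\nu$, let $\chi,s:P\to[0,C]$ be measurable, and let $\rho'\in\{\rho/2,\rho\}$. For a block $I$ starting at $t_I$, let $\lambda_I$ be the projection of $\Lambda(t_I)$ on $P$. Then, uniformly in $P$, $\chi$ and $s$,*
$$\mathbb E\sum_{I:\,|\xi_P(\Lambda(t_I))|\le\rho'}\chi(\lambda_I)\,G_{s(\lambda_I)/\kappa}(\xi_P\circ\Lambda;I)=\kappa^{-2/3}\Big(C_*\int_P\chi\,(s\sigma_\nu^2)^{2/3}g\,d\mathrm{vol}_P+o(1)\Big).$$

**Proof of Proposition 1.** Take a wall point $\lambda>0$ with $\Delta_P(\lambda)>0$ and $S_\nu(\lambda)>0$. There are two dual optima at $\lambda$ whose difference $(\hat u,\hat v)$ has $\hat u=\Delta_P\nu$. There are also $y,y'\in\Phi(\lambda)$ with $\hat u\cdot H(y-y')\ne0$. Complementary slackness gives three facts:

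- If $x_j\ne x_j'$, then $\mu_j\hat u_{i(j)}=\hat v_{k(j)}$.
- If $\hat u_i\ne0$, then $q_i=q_i'=0$.
- If $\hat v_k\ne0$, then $(Ax)_k=(Ax')_k=b_k$.

Hence the numbers
$$\theta_j=\hat v_{k(j)}(x_j-x'_j)=\mu_j\hat u_{i(j)}(x_j-x_j')$$
sum to zero at every class and every pool. So $\theta$ is a linear combination of the alternating $\pm1$ vectors of cycles in its support. Since $\sum_j\theta_j/\mu_j=\hat u\cdot H(y-y')\ne0$, one of these cycles has unequal sums. On the support of $\theta$ we have $1/\mu_j=\hat u_{i(j)}/\hat v_{k(j)}$, so the products on that cycle are equal. ∎

**Proof of Theorem 1.** Fix $b$ and a control, and work on $\Omega_\kappa$. Here the random blocks are only a device of the proof, and the walls are those of $\mathcal P(b)$. Within a block, $\Lambda$ moves by $o(\rho)$.

Call a block *calm* if $\Lambda$ starts it farther than $\rho$ from every wall. Call any other block a *corner* if $\Lambda$ starts it within $2\rho$ of two nonparallel walls, and *regular* otherwise.

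*Step 1: Calm blocks and corners.* Along a maximal run of calm blocks, $\pi(\Lambda)=a(\Lambda)$ for a single piece $a$. There are at most $n_0+1$ runs. By (9) and (10), their total excess cost is at least minus a negligible quantity.

On a corner, or on one of the two intervals not covered by blocks, apply (9) to a piece that is maximal at the initial value of $\Lambda$. This gives $\mathcal E(I)\ge-Ch\rho$. The expected number of corners is at most $C\rho^2/h\lesssim1$, so these terms are negligible too.

*Step 2: The headcount stays near the optimal set.* Let $I=[t_0,t_0+h)$ be regular and let $\lambda_0=\Lambda(t_0)$. The walls $P$ within $\rho$ of $\lambda_0$ share a normal $\nu$. Let $\lambda_P$ be the projection of $\lambda_0$ on $P$. On a ball of radius slightly more than $\rho$ about $\lambda_0$,
$$\pi(\lambda)=a(\lambda)+\sum_P\Delta_P(\lambda_P)\,\xi_P(\lambda)^+\tag{11}$$
for some piece $a$. The right side is a maximum of pieces, so it is at most $\pi$ everywhere. We claim that
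$$\mathcal E(I)\ge-\sum_P\Delta_P(\lambda_P)\,G_{s_P}(\xi_P\circ\Lambda;I)-\frac C\kappa,\qquad s_P=\frac{S_\nu(\lambda_P)+C\eta}\kappa.\tag{12}$$

We may assume that $\mathcal E(I)\le0$. Put $e=\ell(y)-a(Dy)\ge0$. By (8), (9) and (11),
$$\int_Ie=\mathcal E(I)+\sum_P\Delta_P(\lambda_P)\int_I\xi_P(\Lambda)^++O(1/\kappa)\le Ch\rho .\tag{13}$$

For $t\in I'=[t_0,t_0+h-\delta]$, let a bar denote the average over $[t,t+\delta]$. Then $\bar y\in\mathcal Y(b)$. By Lemma 1 and (13),
$$|D\bar y-\lambda_0|\le\rho+\frac C{\kappa\delta}\le C\eta,\qquad \ell(\bar y)-\pi(\lambda_0)\le\bar e+a(D\bar y)-a(\lambda_0)\le C\eta .$$
By (3), $\bar y(t)$ is within $C\eta$ of $\Phi(\lambda_0)$ for every $t\in I'$. Hence $\nu\cdot\bar z$ oscillates by at most $S_\nu(\lambda_0)+C\eta$ on $I'$.

*Step 3: Comparison with the dam.* Let $w=\nu\cdot(\bar z/\kappa-\bar M)$ on $I'$, and extend it as a constant over the rest of $I$. By Step 2, Lemma 1 and (8), its oscillation is at most $s_P$. After a translation it is therefore feasible for $L_{s_P}$.

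The definition of $M$ gives $w'=\nu\cdot(\bar\Lambda-D\bar y)$ on $I'$, that is, $\xi_P(D\bar y)=\xi_P(\bar\Lambda)-w'$. Using $e\ge0$ and $\ell(\bar y)\ge\pi(D\bar y)$, we obtain
$$\int_Ie\ge\int_{I'}\bar e\ge\sum_P\Delta_P(\lambda_P)\int_{I'}\big(\xi_P(\bar\Lambda)-w'\big)^+\ge\sum_P\Delta_P(\lambda_P)L_{s_P}(\xi_P\circ\Lambda;I)-\frac C\kappa .$$
The last step replaces $\bar\Lambda$ by $\Lambda$ and $I'$ by $I$, at a cost of at most $C(h\sqrt\delta\log\kappa+\delta\rho)$. Together with the equality in (13), this proves (12).

*Step 4: Expectations.* Sum (12) over the regular blocks. The terms $C/\kappa$ are negligible by (10). Gains are nonnegative, so we may drop the restriction to $\Omega_\kappa$ and, for each $P$, sum over all blocks that start within $\rho$ of $P$. Lemma 3 with $\chi=\Delta_P$ and $s=S_\nu+C\eta$ bounds the expected total gain by $(\Theta(b)+o(1))\kappa^{-2/3}$. No constant depends on $b$ or $X$. Lemma 1 completes the proof. ∎

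**Proof of Proposition 2.** Discard the pools with $b_k=0$. For $\lambda>0$, choose a vertex $y$ of the face of $\Phi(\lambda)$ on which $\sum_jx_j$ is least. It is a vertex of the feasible set of (1). Consider the graph with edges $\{j:x_j>0\}$. Call a class *slack* if $q_i>0$, and a pool *slack* if $(Ax)_k<b_k$.

*Step 1: The graph is a forest.* A cycle would support a nonzero perturbation of $x$ that preserves $Rx$ and the loads of all pools but one. If that last load changes, one sign of the perturbation is feasible and lowers $\sum_jx_j$ at the same cost. If it does not change, both signs are feasible and $y$ is not a vertex. Both cases are impossible.

Likewise, a path between two slack nodes would support a perturbation that is feasible with both signs. So each tree has at most one slack node.

If a tree has none, choose positive weights with $\mu_ju_{i(j)}=v_{k(j)}$ on its edges. Then $\sum u_i\lambda_i=\sum v_kb_k$, with both sums over the tree. Put these finitely many hyperplanes in $\mathcal P^+$. Off them, each tree has exactly one slack node, which we take as its root.

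*Step 2: An affine solution on each cell.* For any rooted spanning forest, solve the constraints of the nonroot nodes with zero slack, from the leaves upward. This defines an affine map $\psi$ with $D\psi(\lambda)=\lambda$. Add to $\mathcal P^+$ the zero sets of all nonconstant components of these maps and of the associated pool slacks.

Given a cell, take the forest of one of its points. Then $\psi(\lambda)$ is feasible throughout the cell, with the same support and the same slack nodes. It is therefore optimal, by complementary slackness.

Order the classes by decreasing depth and set $\zeta=H\psi$. The activities joining class $i$ to its child pools are determined by earlier classes. So $\zeta_i(\lambda)$ equals $\lambda_i/\mu$ plus an affine function of earlier coordinates. Here $\mu$ is the rate of the activity joining $i$ to its parent, or $\gamma_i$ if $i$ is a root. Thus $\zeta$ is a bijection.

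*Step 3: The rule.* Define $Y(z)$ by taking the classes in this order. Each class fills the agents still free in its child pools, in a fixed order, and then those still free in its parent pool, if it has one. The remaining callers wait. This map is Lipschitz and satisfies (b).

Let $z=\zeta(\lambda)$ with $\lambda$ in the cell. Nonroot pools are full under $\psi(\lambda)$. By induction, each class therefore finds exactly its $\psi(\lambda)$-allocation free in each child pool, and at least that allocation free in its parent pool. Hence $Y(z)=\psi(\lambda)$, which is (a). ∎

**Proof of Theorem 2.** By Theorem 1, only the upper bound is needed. We use the following estimate.

**Lemma 4.** *On $\Omega_\kappa$, suppose a real function $\phi$ satisfies*
$$d\phi=\kappa(-k\phi+\varrho)\,dt+\kappa\,dM_i+dU$$
*from time $t_0$ on, where $\mu_0\le k(t)\le\bar\mu$ and $U$ is a step function. Then*
$$|\phi(t)|\le e^{-\mu_0\kappa(t-t_0)}|\phi(t_0)|+\int_{(t_0,t]}e^{-\mu_0\kappa(t-s)}\big(\kappa|\varrho|\,ds+|dU|\big)+C\omega .$$

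Work on $\Omega_\kappa$, where $|\hat\Lambda-\Lambda|\le C\omega$ by Lemma 1. The interval $[0,\delta)$ costs $O(\delta)$, which is negligible. Rounding changes $Dy$ and $\ell(y)$ by $O(1/N)$. This is absorbed by $\omega$ in Lemma 4 and adds a negligible $O(1/N)$ to the cost, so we ignore it. At most $n_0$ blocks are not priority blocks.

*Step 1: Priority blocks.* During a priority block, $\Lambda$ lies in the cell of $\hat\lambda$, at distance at least $\rho/2$ from its boundary. So a maximal run $[t_0,t_1)$ of priority blocks uses a single cell $\mathcal C$.

Fix $t$ in the run and put $t'=\max(t_0,t-\delta)$. For $s\in[t',t]$, let $\phi(s)=z(s)-\zeta(\Lambda(t))$. By Proposition 2, $\phi_i$ satisfies Lemma 4 with $U=0$ and $|\varrho|\le C\omega+C\sum_{i'<i}|\phi_{i'}|$. Induction on $i$ gives
$$|\phi(s)|\le Ce^{-\mu_0\kappa(s-t')/2}+C\omega .$$

Let $a$ be the piece that equals $\pi$ on $\mathcal C$. The Lipschitz function $\ell(Y(z))-a(DY(z))$ vanishes on $\zeta(\mathcal C)$. That set contains a ball of radius $\rho/C$ about $\zeta(\Lambda(t))$, and $\omega=o(\rho)$. So at $z(t)$ the function is zero when $t\ge t_0+\delta$, and it is at most $Ce^{-\mu_0\kappa(t-t_0)/2}$ before then. Its integral over the run is at most $C/\kappa$. By (9) and (10), the total excess cost of all runs is at most a negligible quantity.

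*Step 2: Tracking the target.* Let $I$ be any other block or a leftover interval. We have $|\alpha'|/\kappa\le2\rho\log\kappa$. Hence $|d-\lambda_0|$, $|\tilde y^0-y^0|$ and $|\tilde y^1-y^1|$ are all at most $C\rho\log\kappa$. By convexity, $y^\circ\in\Phi(d)$.

Put $z^\circ=Hy^\circ$. Under (6), the class $i$ components of $y-y^\circ$ all have the same sign, and they sum to $z_i-z_i^\circ$. Therefore
$$(Dy-Dy^\circ)_i=k\,(z_i-z_i^\circ)\ \text{ for some }k\in[\mu_0,\bar\mu],\qquad |\ell(y)-\ell(y^\circ)|\le C|z-z^\circ| .\tag{14}$$
By (5), the components of $z-z^\circ$ satisfy Lemma 4 with
$$\varrho=\Lambda-\hat\Lambda+\frac{\alpha'}\kappa H\big[(y^1-\tilde y^1)-(y^0-\tilde y^0)\big],\qquad |\varrho|\le C\omega .$$

The function $d$ has at most two constant pieces in each review period. So the jumps of $z^\circ$ have total size at most $C(h/\delta)\rho\log\kappa\le1$. Integrating the bound of Lemma 4 gives
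$$\int_I|z-z^\circ|\le C(1/\kappa+h\omega)\lesssim1/\kappa .$$
Since $\ell(y^\circ)=\pi(d)$,
$$\Big|\int_I\ell(y)-\int_I\pi(d)\Big|\lesssim1/\kappa .\tag{15}$$
Unless $I$ is a storage block, $d=\hat\Lambda$ and so $|\mathcal E(I)|\lesssim1/\kappa$.

*Step 3: Storage blocks.* Here $\Lambda$, $\hat\Lambda$ and $d$ stay in a ball on which $\pi=a+\Delta_P(\lambda_0)\xi_P^+$ for some piece $a$. By (5),
$$\xi_P(d)=\xi_P(\hat\Lambda)-w',\qquad \int_Ia(d)=\int_Ia(\hat\Lambda)+O(1/\kappa).$$
Apply Lemma 2, and then replace $\hat\Lambda$ by $\Lambda$ at a cost of $Ch\omega$. With (15), this gives
$$\mathcal E(I)+\Delta_P(\lambda_0)\,G_{S/\kappa}(\xi_P\circ\Lambda;I)\lesssim1/\kappa .$$

*Step 4: Expectations.* The errors in Steps 2 and 3 are negligible by (10). For a wall $P$, let $\chi=\Delta_P$ at those points of $P$ that are at least $2\rho\log^2\kappa$ from all other walls and satisfy $S_\nu\ge2/\log\kappa$. Let $\chi=0$ elsewhere, and let $s=(S_\nu-1/\log\kappa)^+$.

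On $\Omega_\kappa$, a block with $|\xi_P(\Lambda(t_I))|\le\rho/2$ and $\chi(\lambda_I)>0$ is a storage block for $P$. It has $\Delta_P(\lambda_0)=\chi(\lambda_I)$ and $S\ge s(\lambda_I)$. The sum in Lemma 3 is bounded, so its part on $\Omega_\kappa^c$ is negligible. Lemma 3 and dominated convergence now show that the expected total gain is at least $(\Theta(b)-o(1))\kappa^{-2/3}$. Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Let $\mathfrak m_\nu^b=\sum_P\Delta_P\,\mathrm{vol}_P$, where the sum is over the walls with normal $\nu$. The distributional Laplacian of $\pi(\cdot,b)$ is $\sum_\nu\mathfrak m_\nu^b$.

Let $b_l\to b$. The Laplacians converge vaguely. Along a subsequence, each $\mathfrak m_\nu^{b_l}$ converges vaguely to a measure with bounded density on finitely many hyperplanes normal to $\nu$. Such measures are mutually singular for different directions, so the limit must be $\mathfrak m_\nu^b$. The integrands $(S_\nu\sigma_\nu^2)^{2/3}g$ are continuous, are supported in $\mathcal K$, and converge uniformly. Hence $\Theta$ is continuous. The minimizers of $\varphi$ form a compact set, so $\Theta_*$ is attained.

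Theorem 2 gives the upper bound. For the lower bound, take staffing vectors $b^\kappa$ and controls within $1/\kappa$ of the infimum. The $b^\kappa$ are bounded because $c>0$. By Theorem 1, all their limit points minimize $\varphi$, so $\limsup\Theta(b^\kappa)\le\Theta_*$. Now apply Theorem 1 again, with $\varphi(b^\kappa)\ge\varphi_*$. ∎

**Proof of Theorem 4.** Remove the exceptional event of Definition 1 from $\Omega_\kappa$, which changes expected costs by $o(\kappa^{-2/3})$. Repeat the proof of Theorem 1, treating the first block as a corner. On every later block, $z$ oscillates by $o(1)$, uniformly. So Step 3 applies with $s_P=o(1)/\kappa$, and the gain in Step 4 is $o(\kappa^{-2/3})$.

For the second assertion, let $y^\circ(\lambda)\in\Phi(\lambda)$ be the Lipschitz selection and put $\zeta=Hy^\circ$. A minimal truncation has $x\le x^\circ$, with equality on class $i$ whenever $q_i>0$. The class $i$ components of $y-y^\circ$ therefore have one sign, and (14) holds. Apply Lemma 4 on $[t-\delta,t]$ to $z_i(\cdot)-\zeta_i(\Lambda(t))$, with $U=0$ and $|\varrho|\le C\omega$. This gives $|z(t)-\zeta(\Lambda(t))|\le C\omega$ on $\Omega_\kappa$ for all $t\ge\delta$. ∎

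## Appendix B. Proofs of the Auxiliary Results

**Proof of Lemma 1.** Let $\bar\lambda$ bound the components of $\Lambda$, and put $C_1=\bar\lambda T+1$. Let $\Omega_\kappa$ be the event that the stated bound on $\Lambda$ holds and that each of the $3m$ Poisson processes $\Pi$ satisfies
$$|\Pi(u')-\Pi(u)-(u'-u)|\le\sqrt{\max(u'-u,N)}\,\log\kappa\qquad(0\le u\le u'\le C_1f).$$
Cover each interval by one whose endpoints lie on a grid, of mesh $1/\kappa$ for $\Lambda$ and mesh $N$ for $\Pi$. There are $O(\kappa^2)$ grid intervals. The exponential maximal inequalities for continuous martingales and for Poisson processes bound the failure probability on each by $Ce^{-(\log\kappa)^2/C}$. So $\mathbb P(\Omega_\kappa^c)=O(\kappa^{-2})$.

Departures never exceed arrivals. On $\Omega_\kappa$, the arguments of all the Poisson processes therefore stay below $C_1f$. For $s<t$, put
$$V=\bar\lambda(t-s)+\int_s^t(Dy)_i+1/\kappa .$$
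Then
$$|M_i(t)-M_i(s)|\le3\sqrt{V/f}\log\kappa\le3VN^{-1/2}\log\kappa\le V/2 .$$
Since $(Dy)_i\ge\mu_0z_i$, it follows that
$$z_i(t)-z_i(s)\le\frac\kappa2\int_s^t(3\bar\lambda-\mu_0z_i)+\frac12 .$$
Let $s$ approach the last time before $t$ at which $z_i\le3\bar\lambda/\mu_0$. This shows that $z_i(t)\le3\bar\lambda/\mu_0+1/2$. Thus $y$ is bounded and $V\le Cv$, which gives the bound on $M$. The bound on $F$ is immediate.

On $\Omega_\kappa$, the abandonment cost divided by $f$ equals $\int_0^T\ell(y)+O(f^{-1/2}\log\kappa)$. It never exceeds $p\cdot F(T)/f$, whose second moment is bounded. So $\Omega_\kappa^c$ contributes $O(1/\kappa)$ to its mean. ∎

**Proof of Lemma 2.** Almost everywhere, $w'=\xi$ on $\{0<w<s\}$, while $w'=0\le\xi$ on $\{w=s\}$ and $w'=0\ge\xi$ on $\{w=0\}$. (The case $s=0$ is trivial.) Hence $(\xi-w')^+=\xi^+-(w')^+$.

For any competitor $\tilde w$, almost everywhere,
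$$\frac d{dt}(w-\tilde w)^++(\xi-w')^+\le(\xi-\tilde w')^+ .$$
Indeed, where $w>\tilde w$ we have $w>0$, so the left side equals $\xi-\tilde w'$. Where $w<\tilde w$ we have $w<s$, so the left side is zero. Where $w=\tilde w$, the derivatives agree almost everywhere. Integrating proves both assertions. ∎

**Proof of Lemma 3.** *Step 1: A dam fed by Brownian motion.* Let $\xi$ be a standard Brownian motion with any starting point. Let $\mathcal L(t)$ be its local time at zero, normalized as an occupation density. We claim that, for an absolute constant $C$ and all $t$,
$$\big|\mathbb EG_1(\xi;[0,t])-C_*\mathbb E\mathcal L(t)\big|\le C .\tag{16}$$

Let $\tau(l)$ be the inverse local time. For $\theta>0$, put $\psi(x)=\mathrm{Ai}((2\theta)^{1/3}x^+)/\mathrm{Ai}(0)$, where $\mathrm{Ai}$ is the Airy function. By the Itô–Tanaka formula,
$$\psi(\xi(t))\exp\Big(-\theta\int_0^t\xi^+-\tfrac12\psi'(0+)\mathcal L(t)\Big)$$
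is a local martingale, and it is bounded up to $\tau(l)$. The subordinator $\int_{\tau(0)}^{\tau(l)}\xi^+$ therefore has Laplace exponent
$$-\tfrac12\psi'(0+)=\frac{6^{1/3}\,\Gamma(2/3)}{2\,\Gamma(1/3)}\,\theta^{1/3}.$$
So positive excursions with area greater than $v$ occur at rate $a_0v^{-1/3}$ in local time, where $a_0=6^{1/3}/(2\Gamma(1/3))$. Negative excursions are independent and symmetric. This recovers the known fact that $\int_{\tau(0)}^{\tau(l)}\xi$ is a symmetric stable process of index $1/3$ (Biane and Yor 1987).

Let $w$ be the reflection of $\int\xi$ in $[0,1]$. Since $\int\xi$ is monotone on each excursion, $V(l)=w(\tau(l))$ is this stable process reflected in $[0,1]$. We use two published results.

- For a Lévy process reflected in $[0,1]$, the stationary probability of $[v,1]$ is the probability that the free process started at $1-v$ leaves $[0,1)$ upward (Siegmund 1976; Asmussen and Pihlsgård 2007).
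- For a symmetric stable process of index $\alpha$, that exit probability, as a function of the starting point, is the Beta$(\alpha/2,\alpha/2)$ distribution function (Blumenthal et al. 1961).

Thus the stationary law of $V$ is Beta$(1/6,1/6)$.

A positive excursion of area $v$ at local time $l$ adds $\min(v,1-V(l-))$ to $\int(w')^+$. The segment before the first zero and the excursion straddling $t$ each add at most 1. By Lemma 2 and the compensation formula for excursions (Revuz and Yor 1999, Chapter XII),
$$\mathbb EG_1(\xi;[0,t])=\mathbb E\int_0^{\mathcal L(t)}\Upsilon(V(l))\,dl+O(1),\qquad \Upsilon(x)=\tfrac32a_0(1-x)^{2/3}.$$
The stationary mean of $\Upsilon$ is
$$\tfrac32a_0\,\frac{\Gamma(5/6)\,\Gamma(1/3)}{\Gamma(1/6)}=C_* .$$

Upward jumps larger than 1 occur at rate $a_0$ and send $V$ to 1 from every state. Hence the function $\Upsilon_1(x)=\int_0^\infty(\mathbb E_x\Upsilon(V(l))-C_*)\,dl$ is bounded, and
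$$\Upsilon_1(V(l))+\int_0^l(\Upsilon(V)-C_*)$$
is a martingale. The variable $\mathcal L(t)$ is an integrable stopping time for the time-changed filtration. Optional stopping proves (16).

*Step 2: Scaling.* Let $W_0$ be a standard Brownian motion started at zero, and let $s_0,\varsigma>0$. Rescale time in (16) by $(s_0/\varsigma)^{2/3}$, and integrate over the starting point. This gives
$$\int_{-\rho'}^{\rho'}\mathbb EG_{s_0}(x+\varsigma W_0;[0,h])\,dx=C_*(s_0\varsigma^2)^{2/3}\int_0^h\mathbb P(\varsigma|W_0(t)|\le\rho')\,dt+O(s_0\rho).\tag{17}$$
The formula also holds if $s_0=0$ or $\varsigma=0$, because the gain is then at most $s_0$. For bounded $\varsigma$, the last integral is $h(1-o(1))$ uniformly.

*Step 3: Freezing the coefficients.* Fix a block $I$ starting at $t$. Replace $\Lambda(\cdot)$ on $I$ by $\Lambda(t)+\sigma(\Lambda(t))(W(\cdot)-W(t))$. Given the past, the expected $L^1(I)$ error is $O(h^2)$. If $|\xi_P(\Lambda(t))|\le\rho'$, replacing $\sigma(\Lambda(t))$ by $\sigma(\lambda_I)$ adds $O(\rho h^{3/2})$. The expected number of such blocks is $O(\rho/h)$, so the total error is $O(\rho^2\sqrt h)$.

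Extending the range of starting times from $[\delta,T-h]$ to $[0,T]$ changes the sum by $O(h\rho)$. Up to negligible terms, the expectation in the lemma therefore equals
$$\frac1h\int_P\chi(\lambda)\int_{-\rho'}^{\rho'}\mathbb EG_{s(\lambda)/\kappa}\big(x+\sigma_\nu(\lambda)W_0;[0,h]\big)\,g(\lambda+x\nu)\,dx\;\mathrm{vol}_P(d\lambda).$$
Only the projection of $\mathcal K$ on $P$ contributes, and $g(\lambda+x\nu)=g(\lambda)+o(1)$ uniformly. Now apply (17). Its error term contributes $O(\rho/(h\kappa))=o(\kappa^{-2/3})$. ∎

**Proof of Lemma 4.** Use variation of constants with the kernel $E(s)=\exp(-\kappa\int_s^tk)$. Only the noise term needs an argument. Integration by parts gives
$$\kappa\int_{(t_0,t]}E\,dM_i=\kappa E(t_0)\big(M_i(t)-M_i(t_0)\big)+\kappa^2\int_{t_0}^tk(s)E(s)\big(M_i(t)-M_i(s)\big)\,ds .$$
By Lemma 1 and (8), $\kappa|M_i(t)-M_i(s)|\le C\omega\sqrt{\max(\kappa(t-s),1)}$. Since $E(s)\le e^{-\mu_0\kappa(t-s)}$ and $k\le\bar\mu$, both terms are $O(\omega)$. ∎
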